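\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\un}{\mathsf{u}}
\newcommand{\ent}{\mathsf{h}}

\begin{document}
\title{When can the profit level be forgotten? An entropy criterion for finite partially observable semi-Markov stopping games with a lock-in period}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider partially observable zero-sum semi-Markov stopping games under the first-passage risk probability criterion, with finitely many states and actions and a positive chance of absorption at every jump. The known saddle point uses the joint filter of the hidden state and the remaining profit level. We ask whether the profit level is still needed late in the game. Suppose that for the first $n$ epochs stopping is forbidden and default actions are used, with a primitive kernel having bounded positive densities and a reward that is not identically zero. The probability that the outcome is undecided at epoch $n$, integrated over the profit level, then has order $\gamma^n$, where $\gamma$ is a Perron eigenvalue. We prove that the saddle point of the expected-reward game, which ignores the profit level, has integrated error $o(\gamma^n)$ for every continuation of the game if and only if $h\geq\alpha m$. Here $\alpha$ is the discount rate, $m$ is a mean sojourn time, and $h$ is the entropy rate of the rewards given the observations. For arbitrary play without a lock-in period, we prove a corresponding turnpike theorem for small $\alpha$, provided that the sojourn times are i.i.d., the hidden transitions are positive and every reward rate depends on the hidden state.
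\end{abstract}

\section{Introduction}
Under the risk probability criterion, a strategy is judged by the probability that the total discounted reward stays below a prescribed level. A player must therefore keep track of how much of that level remains. When the rewards depend on an unobservable state, the remaining level is itself hidden, and its conditional law has to be carried along. This law may have exponentially many atoms after $n$ steps, even in a model with two hidden states. An expected-reward player needs only the conditional law of the current hidden state. It is natural to ask whether the extra information stays useful, or whether the accumulated uncertainty about past rewards eventually makes it worthless.

The joint filter of the hidden state and the accumulated cost was used by B\"auerle and Rieder \cite{BR} for general utilities. For the risk probability criterion, it has been applied to discrete-time games in \cite{WC1,WC2}, to finite-horizon semi-Markov models in \cite{WGX,WXY}, and to discrete-time stopping games in \cite{ZXL}. Bhabak, Bose, Pal and Saha \cite{BBPS} obtained the value and a saddle point for discounted semi-Markov stopping games with a first-passage horizon, and we work in their model. Truncation errors for stopping games with probability criteria are estimated in \cite{WGGZ}. These works do not address the question above. For exponential utility, optimal policies in finite discounted decision processes are known to become risk-neutral at late stages; see Jaquette \cite{Jaq} and the recent study \cite{BPS}. That turnpike property comes from the smoothness of the utility, which is almost linear on the small range of the remaining rewards. A threshold utility looks the same at every scale, so no such argument applies to it. We know of no earlier risk-neutral turnpike theorem for the risk probability criterion.

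In this paper we show that partial observation can supply the missing smoothness. We treat finite models in which the players use default actions and cannot stop before epoch $n$, under Assumptions \ref{A1} and \ref{A2}. Each transition magnifies the remaining level by $e^{\alpha\theta}$, where $\theta$ is the sojourn time, and also adds some uncertainty to it. Theorem \ref{main} compares the two rates, $\alpha m$ and $h$. If $h\geq\alpha m$, the relevant part of the filter becomes uniform in the profit level, and the expected-reward saddle point is asymptotically optimal in every continuation. If $h<\alpha m$, that part of the filter concentrates on boundedly many atoms. There is then a pure stopping game in which every rule that ignores the level loses, on average over the level, a fixed fraction of what is at stake. Theorem \ref{second} allows arbitrary play from the start, including the saddle point of \cite{BBPS}. It needs Assumption \ref{A3} and a small discount rate, and we do not determine its sharp range.

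The closest probabilistic result is due to Peres, Simon and Solomyak \cite{PSS}. They proved that a random self-similar measure, with i.i.d.\ errors in the contraction ratios that are independent of the digits, is absolutely continuous when the entropy exceeds the contraction rate. Lemma \ref{info} adapts their transversality argument. Section 4 uses the Fourier method of Kahane and Salem, as in \cite{PSS,BKTZ}. Our problem differs in that the contraction ratios carry information about the digits, and that we need the conditional law at its finest scale, jointly with the hidden state. We also cover the case of equality, where the Bernoulli measures of \cite{PSS} are singular and no density is available. For this we reduce the problem to the conditional triviality of a tail $\sigma$-field, a device familiar from filter stability \cite{vH2}. Our observations are degenerate, so the stability theorem of \cite{vH2} does not apply; for a different phase transition in filter stability, see \cite{RvH}. The passage from an information bound to the merging of predictions, and from there to stability, follows ideas of \cite{COC,vH1}. We complete it by using long sojourns and a translation symmetry in the profit level.

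Section 2 describes the model and the filter. Section 3 contains the entropy criterion and its proof. Section 4 deals with arbitrary play.

\section{Game Model}
We use the model of \cite{BBPS} with finite spaces. Its components are as follows.
\begin{itemize}
\item $X$ and $Y$ are the finite sets of observable and hidden states, and $D\subset X$ is the target set. We put $S:=D^c\times Y$.
\item $A(x)$ and $B(x)$ are the finite action sets of Players 1 and 2.
\item $q(\theta,x',y'\mid x,y,a,b)$ is the joint density of the sojourn time $\theta>0$ and the next state.
\item $r\geq0$ is the reward rate, $\zeta_1,\zeta_2\geq0$ are the terminal rewards, and $\alpha>0$ is the discount rate. We fix an upper bound $M>0$ for $r/\alpha$, $\zeta_1$ and $\zeta_2$.
\item $x_0\in D^c$ is the initial observable state, and $Q_0$ is the law of $Y_0$.
\end{itemize}

Let $S_k=(X_k,Y_k)$ be the state and $A_k,B_k$ the actions at epoch $k$. Let $\Theta_k$ be the time between epochs $k-1$ and $k$. For a profit level $\lambda\in\RR$, set
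\begin{gather*}
T_n:=\Theta_1+\dots+\Theta_n,\qquad U_n:=e^{-\alpha T_n},\qquad \rho_k:=r(S_k,A_k,B_k)/\alpha,\\
Z_n:=\sum_{k<n}\rho_k(U_k-U_{k+1}),\qquad \Lambda_n:=(\lambda-Z_n)/U_n .
\end{gather*}
Thus $Z_n$ is the discounted reward collected before epoch $n$, and $\Lambda_n$ is the remaining profit level. Both players see the observable states, the sojourn times and the past actions. These generate a filtration $(\mathcal F_n)$. Let $\tau_D:=\inf\{n:X_n\in D\}$.

\medskip\noindent\textbf{Strategies and criterion:} A strategy $\sigma_i$ of Player $i$ consists of a randomized action rule based on the observed history and an $(\mathcal F_n)$-stopping time $\tau_i$. With $\tau:=\tau_1\wedge\tau_2\wedge\tau_D$, the total reward is
\[
Z:=Z_\tau+U_\tau\bigl(\zeta_1(S_\tau)I_{\{\tau_1\leq\tau_2\}}+\zeta_2(S_\tau)I_{\{\tau_2<\tau_1\}}\bigr)I_{\{\tau<\tau_D\}}\in[0,M].
\]
Player 1 minimizes $\PP(Z\leq\lambda)$ and Player 2 maximizes it.

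\begin{assumption}\label{A1}
From every state in $S$ and under every pair of actions, the next observable state lies in $D$ with positive probability.
\end{assumption}

This assumption is in force throughout. In a finite model it implies the hypotheses of \cite{BBPS}.

\medskip\noindent\textbf{Risk-neutral strategies:} Let $\beta_n$ be the conditional law of $Y_n$ given $\mathcal F_n$. Consider the game in which Player 1 maximizes $\EE Z$ and Player 2 minimizes it. With $\beta\zeta_i:=\sum_y\beta(y)\zeta_i(x,y)$, its Shapley equation is
\[
v(x,\beta)=\max\Bigl\{\beta\zeta_1,\ \min\bigl\{\beta\zeta_2,\ \operatorname{val}_{a,b}\EE^{a,b}_{x,\beta}[Z_1+U_1v(X_1,\beta_1)I_{\{X_1\notin D\}}]\bigr\}\Bigr\}.
\]
The right side is a contraction on bounded Borel functions, so there is a unique solution. Let Player 1 stop when $v=\beta\zeta_1$, let Player 2 stop when $v\geq\beta\zeta_2$, and let both use Borel selections of optimal mixed actions in the matrix game. By the usual verification argument, these strategies form a saddle point $(\sigma_1^e,\sigma_2^e)$ for $\EE Z$. They use only $(X_n,\beta_n)$ and do not depend on $\lambda$.

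\medskip\noindent\textbf{Lock-in period:} Fix default actions $a^0(x)\in A(x)$ and $b^0(x)\in B(x)$. In the game $\Gamma_n$, these actions are used and stopping is forbidden at epochs $0,\dots,n-1$. From epoch $n$ on, the rules above apply. If all action sets are singletons, $\Gamma_n$ is simply the average of the subgames that start at epoch $n$. Write $\JJ_n(\lambda;\sigma_1,\sigma_2)$ for $\PP(Z\leq\lambda)$ in $\Gamma_n$, and put
\begin{align*}
\JJ_n(\lambda)&:=\inf_{\sigma_1}\sup_{\sigma_2}\JJ_n(\lambda;\sigma_1,\sigma_2),\\
G_n(\lambda)&:=\sup_{\sigma_2}\JJ_n(\lambda;\sigma_1^e,\sigma_2)-\inf_{\sigma_1}\JJ_n(\lambda;\sigma_1,\sigma_2^e),
\end{align*}
where $\sigma_i^e$ is used from epoch $n$ on. Each $\sigma_i^e$ is $G_n(\lambda)$-optimal in $\Gamma_n$.

For $s,s'\in S$, let $q^0(\theta,s'\mid s)$ and $\alpha\rho(s)$ be the density and the reward rate under the default actions.

\begin{assumption}\label{A2}
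The function $\rho$ is not identically zero. There is a strongly connected aperiodic directed graph on $D^c$ with the following property. For all $y,y'$, the function $q^0(\cdot,(x',y')\mid(x,y))$ is bounded and strictly positive on $(0,\infty)$ if $x\to x'$ is an edge, and it vanishes otherwise.
\end{assumption}

Both the next observable state and the sojourn time may carry information about the hidden state.

\subsection{Filtering process}
As in \cite{BBPS}, let $\eta_n$ be the conditional law of $(Y_n,\Lambda_n)$ given $\mathcal F_n$. The subgame at epoch $n$ is the game started from $(X_n,\eta_n)$. Here the game started from $(x,\eta)$ has $(Y_0,\Lambda_0)\sim\eta$ and payoff $\JJ(x,\eta;\sigma_1,\sigma_2):=\PP(Z\leq\Lambda_0)$. Define
\[
g(x,\eta):=\sup_{\sigma_2}\JJ(x,\eta;\sigma_1^e,\sigma_2)-\inf_{\sigma_1}\JJ(x,\eta;\sigma_1,\sigma_2^e).
\]
Decisions taken from epoch $n$ on affect the outcome only on the event
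\[
\Omega_n:=\{\tau_D>n,\ 0\leq\Lambda_n<M\}.
\]
Accordingly, let $\eta^\circ$ be the restriction of $\eta$ to $Y\times[0,M)$, and let $|\eta^\circ|$ be its mass. Let $\un$ be the uniform law on $[0,M)$. For a signed measure $\nu$, and for a law $\eta$ with $Y$-marginal $\beta$, put
\[
\|\nu\|:=\sum_{y}\sup_{0\leq t\leq M}|\nu(\{y\}\times[0,t))|,\qquad
d(\eta):=\bigl\|\eta^\circ-|\eta^\circ|\,\beta\otimes\un\bigr\|.
\]

\begin{prop}\label{flat}
For all strategies $\sigma_1,\sigma_2$,
\begin{equation}\label{linear}
\Bigl|\JJ(x,\eta;\sigma_1,\sigma_2)-\eta(Y\times[0,\infty))+\frac{|\eta^\circ|}{M}\,\EE^{\sigma_1,\sigma_2}_{x,\beta}Z\Bigr|\leq d(\eta).
\end{equation}
Consequently $g(x,\eta)\leq2d(\eta)$ and $G_n(\lambda)\leq2\EE[d(\eta_n);\tau_D>n]$.
\end{prop}
\begin{proof}
Given $Y_0$, the variables $Z$ and $\Lambda_0$ are independent. Hence
\[
\PP(Z>\Lambda_0)=\eta(Y\times(-\infty,0))+\sum_y\EE^{\sigma_1,\sigma_2}_{x,y}\bigl[\eta^\circ(\{y\}\times[0,Z))\bigr].
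\]
Replacing $\eta^\circ$ by $|\eta^\circ|\beta\otimes\un$ gives \eqref{linear}. Since $\EE^{\sigma_1^e,\sigma_2}Z\geq\EE^{\sigma_1,\sigma_2^e}Z$, the bound on $g$ follows. Conditioning on $\mathcal F_n$ gives the bound on $G_n$.
\end{proof}

\section{The entropy criterion}
Assumptions \ref{A1} and \ref{A2} hold in this section. We write $\PP_\lambda$ for the law of the process under the default actions with profit level $\lambda$, and $\PP_{s,\lambda}$ when the initial state is known to be $s$. The letter $C$ denotes finite constants that depend only on the model and on $M$.

We first introduce the quantities in the criterion. The matrix $\int_0^\infty e^{-\alpha\theta}q^0(\theta,s'\mid s)\,d\theta$ on $S$ is primitive. Let $\gamma\in(0,1)$ be its Perron eigenvalue and $\psi>0$ a right eigenvector. Then
\[
p(\theta,s'\mid s):=\frac{e^{-\alpha\theta}q^0(\theta,s'\mid s)\psi(s')}{\gamma\,\psi(s)}
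\]
is a semi-Markov density on $S$ without absorption. Let $\bP$ be the law of the corresponding stationary process $\omega=(S_k,\Theta_k)_{k\in\mathbb Z}$, and let $\mu$ be the law of $S_0$. Put $\rho_k=\rho(S_k)$, and define $T_n,U_n,Z_n$ as before.

We write $\omega_i^j:=(S_i,\Theta_{i+1},S_{i+1},\dots,\Theta_j,S_j)$ and $\omega^-:=(S_k,\Theta_k)_{k\leq0}$. The observable parts of $\omega$, $\omega^-$ and $\omega_i^j$ are denoted by $O$, $O^-$ and $O_i^j$. Similarly, $Y_i^j$ and $\rho_i^j$ denote finite words. For a discrete variable $\xi$, let $\bp(\xi\mid\cdot)$ be the conditional probability of the value that $\xi$ takes. Define
\[
m:=\bE\Theta_1\in(0,\infty),\qquad h:=\lim_{n\to\infty}\frac1nH(\rho_0^{n-1}\mid O),
\]
where $H$ is Shannon entropy with natural logarithms. We use three standard facts.

\begin{itemize}
\item[(F1)] The process $\omega$ is ergodic. Given $S_k$, its past and future at epoch $k$ are independent. Given all the states, the sojourn times are independent, with positive densities bounded by a constant $C_0$. In particular $p\leq C_0$.

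\item[(F2)] Almost surely, $-n^{-1}\log\bp(\rho_0^{n-1}\mid O)\to h$, and the same holds for words that grow into the past. This is the Shannon--McMillan--Breiman theorem for a finite partition of an invertible ergodic system, conditioned on an invariant $\sigma$-field \cite[Appendix B]{Dow}.

\item[(F3)] The matrices $P_k(y,y'):=p(\Theta_k,(X_k,y')\mid(X_{k-1},y))$ are strictly positive. Their Birkhoff contraction coefficients are therefore less than one, and they form an ergodic sequence. Hence, for each $j\geq0$, the rows of $P_{-n+1}\cdots P_{-j}$ almost surely become proportional as $n\to\infty$; see \cite[Chapter 3]{Sen}.
\end{itemize}

For a past $\omega^-$ and a number $\ell$, define
\begin{equation}\label{rec}
\ell_0:=\ell,\qquad \ell_{k-1}:=\rho_{k-1}+(\ell_k-\rho_{k-1})e^{-\alpha\Theta_k}\quad(k\leq0).
\end{equation}
This is the evolution of the remaining profit level, read backwards. Let $L\sim\un$ be independent of $\omega$, and let $(L_k)$ be the solution of \eqref{rec} with $L_0=L$.

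\begin{lem}\label{tilt}
For $s\in S$ and Borel $\Phi\geq0$,
\[
\int_\RR\EE_{s,\lambda}[\Phi(\omega_0^n,\lambda,\Lambda_n);\Omega_n]\,d\lambda
=M\gamma^n\,\bE[w_n^s\,\Phi(\omega_{-n}^0,L_{-n},L)],
\]
where $w_n^s:=I_{\{S_{-n}=s\}}\psi(s)/(\mu(s)\psi(S_0))$. In particular,
\[
C^{-1}\gamma^n\leq\int_\RR\PP_\lambda(\Omega_n)\,d\lambda\leq C\gamma^n .
\]
\end{lem}
\begin{proof}
For a fixed path, substitute $\lambda=Z_n+U_n\ell$, so that $d\lambda=U_n\,d\ell$. Along a path in $S$ we have $U_n\prod q^0=\gamma^n\psi(S_0)\psi(S_n)^{-1}\prod p$. Now shift time by $n$.
\end{proof}

Thus every pair of strategies has integrated error $O(\gamma^n)$ in $\Gamma_n$. The main theorem says when the risk-neutral pair has an error of smaller order.

\begin{thm}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold.
\begin{enumerate}
\item[(a)] Suppose $h\geq\alpha m$. Then, whatever the terminal rewards and the non-default actions are, there are numbers $\varepsilon_n\to0$ such that, for $n\geq1$,
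\[
\int_\RR G_n(\lambda)\,d\lambda\leq\varepsilon_n\gamma^n,\qquad
G_n(\lambda)\leq\frac{\varepsilon_n\gamma^n}{\min_y|\lambda-\rho(x_0,y)|}\quad(\lambda\in\RR).
\]
The same bounds hold for $\EE_\lambda[d(\eta_n);\tau_D>n]$.

\item[(b)] Suppose $h<\alpha m$. For each $\varepsilon>0$ there are an integer $N$ and lists $\mathcal L_{n,\lambda}$ of at most $N$ numbers, determined by $\lambda$ and the observed history up to epoch $n$, such that for all $n$
\[
\int_\RR\PP_\lambda(\Omega_n,\ \Lambda_n\notin\mathcal L_{n,\lambda})\,d\lambda\leq\varepsilon\gamma^n.
\]

\item[(c)] Suppose $h<\alpha m$, and let the default actions be the only actions. There are constant terminal rewards and $c>0$ with the following property. For all large $n$ and every stopping time $\tau_1\geq n$ that does not depend on $\lambda$,
\[
\int_\RR\Bigl(\sup_{\tau_2}\JJ_n(\lambda;\tau_1,\tau_2)-\JJ_n(\lambda)\Bigr)d\lambda\geq c\gamma^n.
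\]
In particular, $\int G_n(\lambda)\,d\lambda\geq c\gamma^n$.
\end{enumerate}
Hence $\int G_n(\lambda)\,d\lambda=o(\gamma^n)$ holds for all games with the given default kernel and default rewards if and only if $h\geq\alpha m$.
\end{thm}

\begin{rem}
(i) If the default reward does not depend on the hidden state, then $h=0$ and part (c) applies. The turnpike in (a) is therefore caused by partial observation.

(ii) Let $D^c$ be a single point and let the hidden states be i.i.d. Let the epochs form an independent Poisson process of rate $\nu$, and let absorption occur independently with a constant probability. Then $m=1/(\nu+\alpha)$ and $h=H(\rho_1)$, so the criterion is
\[
H(\rho_1)\geq\frac{\alpha}{\nu+\alpha}.
\]
For two equally likely reward rates it reads $\alpha/\nu\leq\log2/(1-\log2)\approx2.26$. For three equally likely rates it holds for every $\alpha$.
\end{rem}

The proof needs five more lemmas. Let
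\[
V_k:=\sum_{j\geq k}\rho_j\,e^{-\alpha(\Theta_{k+1}+\dots+\Theta_j)}\bigl(1-e^{-\alpha\Theta_{j+1}}\bigr)\in[0,M]
\]
be the discounted reward of the stationary process from epoch $k$ on. This sequence satisfies \eqref{rec}, and $V_0=Z_n+U_nV_n$. Let $\mathcal D$ be the finite set of non-zero differences of values of $\rho$. We write $\ent$ for differential entropy and $\mathcal I$ for mutual information. Note that $h\geq\alpha m$ forces $h>0$, so that $\rho(x,\cdot)$ is non-constant for some $x$.

\begin{lem}\label{info}
Suppose $h\geq\alpha m$.
\begin{enumerate}
\item[(a)] Given $S_0$, the variable $V_0$ has a density, and the support of its law contains a non-degenerate interval. Moreover, $\ent(V_0\mid S_0)$ is finite.
\item[(b)] $\mathcal I_n:=\mathcal I(S_0,V_0;O_0^n)$ is finite, and $\mathcal I_n=o(n)$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) We have $V_0-\rho_0=(V_1-\rho_0)e^{-\alpha\Theta_1}$. Condition on everything except $\Theta_1$. By (F1), the law of $V_0$ given $S_0=s$ has, away from the point $\rho(s)$, a density bounded by
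\begin{equation}\label{dens}
C_0/(\alpha|\ell-\rho(s)|).
\end{equation}
Let $N$ be the first $k\geq1$ with $\rho_k\neq\rho_0$. Then $\bE T_N<\infty$ and $V_0-\rho_0=U_N(V_N-\rho_0)$. By \eqref{dens} and the strong Markov property, $V_N$ has a bounded conditional density near $\rho_0$. Thus $V_0\neq\rho_0$ almost surely, and $\log|V_0-\rho_0|$ is integrable. With \eqref{dens}, this gives the density and the finite entropy. Since $\Theta_1$ has a positive density, the support contains the segment between $\rho(s)$ and almost every value of $V_1$.

(b) Under $\bP'$, let $Y'_0,\dots,Y'_n$ be a new hidden path drawn from the conditional law given $O_0^n$. Primes refer to this path. Put
\[
W_n:=U_n^{-1}\,\bP'(|Z_n-Z_n'|\leq2MU_n),\qquad \xi:=\lfloor V_0/(MU_n)\rfloor .
\]
Since $V_0-Z_n\in[0,MU_n]$, we have $\bp(\xi\mid O_0^n)\leq U_nW_n$. For the same reason, $\xi$ takes at most two values once $\omega_0^n$ is given. Therefore
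\begin{align*}
\ent(V_0\mid O_0^n)&=H(\xi\mid O_0^n)+\ent(V_0\mid\xi,O_0^n)\\
&\geq-\bE\log(U_nW_n)+\ent(V_0\mid\omega_0^n)-\log2\\
&=-\bE\log W_n+\ent(V_0\mid S_0)-\log2 .
\end{align*}
As $\mathcal I_n\leq\log|S|+\log M-\ent(V_0\mid O_0^n)$, we obtain
\begin{equation}\label{IW}
\mathcal I_n\leq C+\bE\log W_n .
\end{equation}

Fix $\varepsilon>0$. Let $\pi_j:=\bp(\rho_0^{j-1}\mid O_0^n)$ and $\pi_j^\infty:=\bp(\rho_0^{j-1}\mid O)$, and consider
\[
\mathcal A_n:=\{\pi_j\leq e^{\varepsilon n}U_j\ \text{for all }0\leq j\leq n\}.
\]
By (F2) and the ergodic theorem, $j^{-1}\log(\pi_j^\infty/U_j)\to\alpha m-h\leq0$. Also $\bE[\pi_j/\pi_j^\infty]\leq1$, so $\max_{j\leq n}\pi_j/\pi_j^\infty$ exceeds $e^{\varepsilon n/2}$ with probability at most $(n+1)e^{-\varepsilon n/2}$. Hence $\bP(\mathcal A_n)\to1$.

Split $W_n$ according to the first $j<n$ with $\rho_j'\neq\rho_j$. Paths without such an index contribute $\pi_n/U_n$, which is at most $e^{\varepsilon n}$ on $\mathcal A_n$. If the first such index is $j$, then
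\[
Z_n-Z_n'=U_{j+1}\bigl[(\rho_j-\rho_j')(e^{\alpha\Theta_{j+1}}-1)+B-B'\bigr],\qquad B:=\frac{Z_n-Z_{j+1}}{U_{j+1}}.
\]
Put $u:=U_n/U_{j+1}$. On $\mathcal A_n$, the contribution of these paths to $W_n$ is at most
\[
\frac{e^{\varepsilon n}e^{\alpha\Theta_{j+1}}}{u}\sum_{\delta\in\mathcal D}\sum_{y\in Y}
\bP'\Bigl(\bigl|\delta(e^{\alpha\Theta_{j+1}}-1)+B-B'\bigr|\leq2Mu\ \Big|\ Y'_{j+1}=y\Bigr).
\]
None of $u$, $B$ and the law of $B'$ given $Y'_{j+1}=y$ depends on $\Theta_{j+1}$. For every real $b$,
\[
\int_0^\infty e^{\alpha\theta}I_{\{|\delta(e^{\alpha\theta}-1)+b|\leq2Mu\}}\,d\theta\leq\frac{4Mu}{\alpha|\delta|}.
\]
Integrating over $\Theta_{j+1}$ by (F1), and summing over $j$, gives $\bE[W_n;\mathcal A_n]\leq(1+Cn)e^{\varepsilon n}$. Since $\log W_n\leq\alpha T_n$ always holds, Jensen's inequality yields
\[
\bE\log W_n\leq\log\bigl(1+(1+Cn)e^{\varepsilon n}\bigr)+\alpha\bE[T_n;\mathcal A_n^c].
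\]
The last term is $o(n)$, because $T_n/n$ converges in $L^1$. As $\varepsilon$ is arbitrary, \eqref{IW} proves (b).
\end{proof}

Consider pairs $(\omega^-,\ell)$, where $\omega^-$ is any one-sided sequence in $S\times(0,\infty)$ and $\ell\in\RR$. Call two pairs equivalent if they have the same observations, and the same $(S_k,\ell_k)$ for all sufficiently negative $k$. A \emph{tail function} is a Borel function $f(\omega^-,\ell)$ with values in $[0,1]$ that is constant on equivalence classes. Adding $t$ to $\ell$ changes each $\ell_k$ by an amount that depends only on $t$ and the observations. Therefore
\begin{equation}\label{transl}
f(\omega^-,\ell+t)\ \text{is a tail function whenever $f(\omega^-,\ell)$ is one.}
\end{equation}
For a tail function $f$, put
\[
\bar f:=\bE[f(\omega^-,V_0)\mid O^-],\qquad F_f(y,\ell):=\bE[f(\omega^-,\ell)\mid O^-,Y_0=y].
\]
We compute these from fixed regular conditional distributions, so they are jointly measurable in any parameters. For $k\geq1$, let $\bo:=(\Theta_1,X_1,\dots,\Theta_k,X_k)$ denote the next $k$ observations.

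\begin{lem}\label{predict}
Suppose $h\geq\alpha m$. Let $(f^o)$ be a jointly Borel family of tail functions, indexed by the values $o$ of $\bo$. Then
\[
\bE[f^{\bo}(\omega^-,V_0)\mid O^-,\bo]=\overline{f^o}\,\big|_{o=\bo}\qquad\text{a.s.}
\]
\end{lem}
\begin{proof}
Let $\mathcal G_n:=\sigma(O^-,(Y_j)_{j\leq-n},V_{-n})$. The variable $f^o(\omega^-,V_0)$ is $\mathcal G_n$-measurable, jointly with $o$. Indeed, it is unchanged if we replace the hidden states after epoch $-n$ by a fixed state and solve \eqref{rec} forwards from $V_{-n}$.

By (F1), the law of $\bo$ given $\mathcal G_n$ is its law given $(O_{-n}^0,S_{-n},V_{-n})$. By stationarity and the chain rule,
\[
\mathcal I(S_{-n},V_{-n};\bo\mid O_{-n}^0)=\mathcal I_{n+k}-\mathcal I_n .
\]
Lemma \ref{info} shows that this tends to zero along a subsequence. Moreover, $\bP(\bo\in\cdot\mid O_{-n}^0)\to\bP(\bo\in\cdot\mid O^-)$ in total variation, because these are mixtures over $Y_0$ of the same laws, with converging weights. By Pinsker's inequality, the expected total variation distance between $\bP(\bo\in\cdot\mid\mathcal G_n)$ and $\bP(\bo\in\cdot\mid O^-)$ tends to zero along the subsequence. So, for bounded Borel $\phi$,
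\begin{align*}
\bE[f^{\bo}(\omega^-,V_0)\phi(O^-,\bo)]
&=\bE\int f^o(\omega^-,V_0)\,\phi(O^-,o)\,\bP(\bo\in do\mid\mathcal G_n)\\
&\longrightarrow\bE\int\overline{f^o}\,\phi(O^-,o)\,\bP(\bo\in do\mid O^-).
\end{align*}
The left side does not depend on $n$, and the claim follows.
\end{proof}

\begin{lem}\label{dominate}
Suppose $h\geq\alpha m$. There is $C_1<\infty$ such that $f(\omega^-,V_0)\leq C_1\bar f$ almost surely for every tail function $f$.
\end{lem}
\begin{proof}
\emph{Step 1: a bound on an event of positive probability.} Choose an edge $x\to x'$ with $\rho(x,\cdot)$ non-constant. Choose $s'=(x',y')$ and $u_j\to\infty$ such that
\[
t_j:=\bP(\Theta_2>u_j\mid S_1=s')=\max_{y''}\bP(\Theta_2>u_j\mid S_1=(x',y''))>0 .
\]
Then choose $s=(x,y)$ with $\rho(s)\neq\rho(s')$. Let $b:=\bP(Y_0=y\mid O^-)$.

Let $J\subset(0,\infty)$ be an interval with rational endpoints, and let $\mathcal B_j:=\{\Theta_1\in J,X_1=x',\Theta_2>u_j\}$. Lemma \ref{predict}, applied to a constant family, gives
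\[
\bE[f(\omega^-,V_0)I_{\mathcal B_j}\mid O^-]=\bar f\,\bP(\mathcal B_j\mid O^-)\leq C_0|Y||J|\,t_j\bar f .
\]
On $\{X_0=x\}$, the left side is at least $b\,t_j\int\Psi(v)\,\bP(V_1\in dv\mid S_1=s',\Theta_2>u_j)$, where
\[
\Psi(v):=\int_Jp(\theta,s'\mid s)\,F_f\bigl(y,\rho(s)+(v-\rho(s))e^{-\alpha\theta}\bigr)\,d\theta .
\]
The conditioning forces $|V_1-\rho(s')|\leq Me^{-\alpha u_j}$. The function $\Psi$ is continuous at $\rho(s')$, since a small change of $v$ amounts to a small translation in $\theta$, and translation is continuous in $L^1$. Letting $j\to\infty$, we get $b\Psi(\rho(s'))\leq C_0|Y||J|\bar f$ for all $J$. Put $\ell(\theta):=\rho(s)+(\rho(s')-\rho(s))e^{-\alpha\theta}$. Then, almost surely on $\{X_0=x\}$,
\[
b\,p(\theta,s'\mid s)\,F_f(y,\ell(\theta))\leq C_0|Y|\bar f\qquad\text{for a.e. }\theta>0 .
\]
Define
\[
\mathcal E:=\bigl\{S_0=s,\ b\geq\varepsilon,\ V_0\in\{\ell(\theta):p(\theta,s'\mid s)\geq\varepsilon\}\bigr\}.
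\]
If $S_0=s$, $S_1=s'$, $\Theta_1\in[1,2]$ and $\Theta_2$ is large, then $V_0$ lies strictly between $\rho(s)$ and $\rho(s')$. We can therefore fix $\varepsilon>0$ with $\bP(\mathcal E)>0$. Since $V_0$ has a conditional density,
\begin{equation}\label{domE}
F_f(Y_0,V_0)\leq C_1\bar f\quad\text{a.s. on }\mathcal E,\qquad C_1:=C_0|Y|\varepsilon^{-2}.
\end{equation}
Neither $\mathcal E$ nor $C_1$ depends on $f$.

\emph{Step 2: moving the bound into the past.} Fix $k\geq1$. Given $(\omega^-,\ell)$ and $o$, append to $\omega^-$ a further $k$ steps with observations $o$ and any hidden states. Solve \eqref{rec} forwards from $\ell$ through these steps, and let $f^o(\omega^-,\ell)$ be the value of $f$ at the resulting pair. This value does not depend on the appended hidden states, and each $f^o$ is a tail function. If $\vartheta$ is the shift, then $f^{\bo}(\omega^-,V_0)=f(\omega^-,V_0)\circ\vartheta^k$.

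Inequality \eqref{domE} holds for each $f^o$. Given $(O^-,Y_0)$, the pair $(V_0,\bo)$ has a joint density, because $V_0=Z_k+U_kV_k$ and $V_k$ has a conditional density. By Fubini's theorem we may thus substitute $o=\bo$ in \eqref{domE}. We identify the left side by (F1) and the right side by Lemma \ref{predict}, and obtain
\[
\bE[f^{\bo}(\omega^-,V_0)\mid O^-,\bo,Y_0^k,V_k]\leq C_1\bE[f^{\bo}(\omega^-,V_0)\mid O^-,\bo]\quad\text{a.s. on }\mathcal E.
\]
After a shift by $k$, this reads
\[
\bE[f(\omega^-,V_0)\mid O^-,Y_{-k}^0,V_0]\leq C_1\bar f\quad\text{a.s. on }\{\vartheta^{-k}\omega\in\mathcal E\}.
\]
By ergodicity, these events occur for infinitely many $k$. By martingale convergence, the left side tends to $f(\omega^-,V_0)$ almost surely.
\end{proof}

\begin{lem}\label{trivial}
Suppose $h\geq\alpha m$. Every tail function coincides with a function of $O^-$ almost everywhere with respect to $\bP(d\omega^-)\,d\ell$.
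\end{lem}
\begin{proof}
By \eqref{transl}, the averages $j\int_0^{1/j}f(\omega^-,\ell+t)\,dt$ are tail functions. They are continuous in $\ell$ and converge to $f$ almost everywhere. So we may assume that $f$ is continuous in $\ell$.

Fix $t$. Apply Lemma \ref{dominate} to the indicators of $\{f(\omega^-,\ell+t)\in J\}$, for open intervals $J$ with rational endpoints. Given $O^-$, the variable $f(\omega^-,V_0+t)$ falls in each $J$ with probability zero or at least $1/C_1$. Its conditional law therefore has finite support. By continuity and Lemma \ref{info}(a), $f(\omega^-,\cdot)$ is almost surely constant on $t+J_{S_0}$, where $J_{S_0}$ is a non-degenerate interval depending only on $S_0$. Letting $t$ run through the rationals, we see that $f(\omega^-,\cdot)$ is almost surely constant on $\RR$.

The constant is $f^*(\omega^-):=\limsup_{\ell\to\infty}f(\omega^-,\ell)$. This function is unaffected by changing finitely many hidden states. By (F3), the laws of $Y_{-j}^0$ given $(O^-,(Y_k)_{k\leq-n})$ and given $O_{-n}^0$ have the same limit as $n\to\infty$, namely its law given $O^-$. So, given $O^-$, the variable $f^*$ is independent of $Y_{-j}^0$ for every $j$. It is then conditionally independent of itself, and hence a function of $O^-$.
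\end{proof}

The last lemma concerns the opposite regime.

\begin{lem}\label{decode}
Suppose $h<\alpha m$, and let $\varepsilon>0$. There are $N$ and $t$ such that, for every $n\geq1$, one can construct from $(O_{-n}^0,L_{-n})$ in a Borel way
\begin{enumerate}
\item[(a)] a list of at most $N$ numbers that contains $L$ with probability at least $1-\varepsilon$;
\item[(b)] a number $\widehat L$ with $\bP(\widehat L\neq L\mid\Theta_0>t)\leq\varepsilon$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $R:=\rho(S)$, $c:=(\alpha m-h)/2$ and $u_k:=\exp(-\alpha\sum_{j=-k+1}^{-1}\Theta_j)$. For $k\geq1$ and a constant $K$, call a possible value of the word $\rho_{-k}^{-2}$ \emph{typical} if its conditional probability given $O_{-k}^{-1}$ is at least $K^{-1}e^{ck}u_k$. There are at most $Ke^{-ck}/u_k$ typical words. Let $\mathcal T_K$ be the event that the true word is typical for every $k\geq1$.

We claim that $\bP(\mathcal T_K)\to1$ as $K\to\infty$. Condition on the value $e$ of the pair $(Y_{-k},Y_{-1})$. The Markov property gives
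\[
\bp(\rho_{-k}^{-2}\mid O)\leq\bp(\rho_{-k}^{-2}\mid O_{-k}^{-1})\sum_e\frac{\bP(e\mid O)}{\bP(e\mid O_{-k}^{-1})}.
\]
The sum has mean at most $|Y|^2$, so it is eventually less than $k^2$ by the Borel--Cantelli lemma. By (F2), $k^{-1}\log(\bp(\rho_{-k}^{-2}\mid O)/u_k)\to2c$. This proves the claim.

Let $N_0:=[0,M)$. For $k\geq1$, let $N_k$ be the set of values $\ell_{-k}$ produced by \eqref{rec} from the observed sojourn times, some $\ell\in[0,M)$, some $\rho_{-1}\in R$ and some typical word. This set is determined by $O_{-k}^0$, and its Lebesgue measure is at most $|R|MKe^{-\alpha\Theta_0}e^{-ck}$. On $\mathcal T_K$ we have $L_{-k}\in N_k$ for all $k$.

We try to recover $L_{-n+1},\dots,L_0$ in turn. Given $L_{-k-1}$, the candidates for $L_{-k}$ are
\[
a+(L_{-k-1}-a)e^{\alpha\Theta_{-k}},\qquad a\in R .
\]
Select the smallest candidate in $N_k$, or zero if there is none. The wrong candidates have the form $L_{-k}+\delta(e^{\alpha\Theta_{-k}}-1)$ with $\delta\in\mathcal D$. Let $\mathcal B_k$ be the event that one of these numbers lies in $N_k$. Given $(L,\omega_{-k}^0)$, the variable $\Theta_{-k}$ has a density bounded by $C_0$. Hence
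\[
\bP(\mathcal B_k\mid\Theta_0)\leq CKe^{-\alpha\Theta_0}e^{-ck}\qquad(k\geq1).
\]

For (a), halt the procedure at epoch $-k_0$ and list the at most $|R|^{k_0}$ possible continuations. If $n\leq k_0$, list all continuations of $L_{-n}$. The list misses $L$ with probability at most $\bP(\mathcal T_K^c)+CKe^{-ck_0}$. Choose $K$ and then $k_0$.

For (b), run the procedure to the end. If $t$ is so large that $|\delta|(e^{\alpha t}-1)\geq M$ for all $\delta\in\mathcal D$, then $\mathcal B_0$ cannot occur on $\{\Theta_0>t\}$. Given $S_{-1}$, the event $\mathcal T_K$ is independent of $\Theta_0$. Thus
\[
\bP(\widehat L\neq L\mid\Theta_0>t)\leq\bP(\mathcal T_K^c)/\min_s\mu(s)+CKe^{-\alpha t}.
\]
Choose $K$ and then $t$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
(a) The $\sigma$-fields $\mathcal H_n:=\sigma(O^-,(Y_j)_{j\leq-n},L_{-n})$ decrease with $n$. Let $\phi(S_0,L)$ take values in $[0,1]$. By (F1), $\bE[\phi\mid\mathcal H_n]$ is a Borel function of $(O_{-n}^0,Y_{-n},L_{-n})$. The upper limit of these functions is a tail function. Backward martingale convergence and Lemma \ref{trivial} therefore give
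\begin{equation}\label{stable}
\bE[\phi\mid\mathcal H_n]\longrightarrow\bE[\phi\mid O^-]\qquad\text{a.s.}
\end{equation}

Compute the filter $\eta_n$ of the game from the initial state $S_{-n}$, the level $L_{-n}$ and the history $O_{-n}^0$, and let $\kappa_n:=\eta_n^\circ/|\eta_n^\circ|$. In the game, $\eta_n^\circ/|\eta_n^\circ|$ is the law of $(Y_n,\Lambda_n)$ given $\mathcal F_n$ and $\Omega_n$. So Lemma \ref{tilt} gives
\[
\kappa_n(\{y\}\times[0,t))=\frac{\bE[I_{\{Y_0=y,\,L<t\}}/\psi(S_0)\mid\mathcal H_n]}{\bE[1/\psi(S_0)\mid\mathcal H_n]}.
\]
Since $L$ is independent of $\omega$, \eqref{stable} shows that this tends to $\bar\beta(y)t/M$, where
\[
\bar\beta(y):=\frac{\bE[I_{\{Y_0=y\}}/\psi(S_0)\mid O^-]}{\bE[1/\psi(S_0)\mid O^-]}.
\]
By monotonicity, the convergence is uniform in $t\in[0,M]$.

For an observed history $o$, let $\mathcal K(o)$ be the set of final beliefs that it produces in the game as the prior varies. Then $\mathcal K(O_{-n}^0)$ is the convex hull of the normalized rows of $P_{-n+1}\cdots P_0\operatorname{diag}(1/\psi(X_0,\cdot))$. By (F3), its diameter tends to zero. It contains the vector defined like $\bar\beta$ with $O_{-n}^0$ in place of $O^-$, and this vector tends to $\bar\beta$. Hence
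\[
D_n:=\sup_{\beta\in\mathcal K(O_{-n}^0)}\|\kappa_n-\beta\otimes\un\|\longrightarrow0\quad\text{a.s.},\qquad D_n\leq2 .
\]
Put
\[
e_n(s,\lambda):=\EE_{s,\lambda}\Bigl[\sup_{\beta\in\mathcal K(O_0^n)}\bigl\|\eta_n^\circ-|\eta_n^\circ|\,\beta\otimes\un\bigr\|;\ \tau_D>n\Bigr].
\]
By Lemma \ref{tilt},
\begin{equation}\label{en}
\sum_{s\in S}\int_\RR e_n(s,\ell)\,d\ell\leq C\gamma^n\bE D_n=o(\gamma^n).
\end{equation}

Now return to the prior $Q_0$. The filter $\eta_n$ is the conditional mean, given $\mathcal F_n$, of the filter that also knows $(Y_0,Y_1)$. The latter is the filter started at epoch 1 from $(S_1,\Lambda_1)$. Moreover, $\beta_n$ is $\mathcal F_n$-measurable and lies in $\mathcal K(O_1^n)$. Convexity of the norm gives
\[
\EE_\lambda[d(\eta_n);\tau_D>n]\leq\EE_\lambda[e_{n-1}(S_1,\Lambda_1);\tau_D>1].
\]
Here $\Lambda_1=\rho_0+(\lambda-\rho_0)e^{\alpha\Theta_1}$. Integrating over $\lambda$ and using \eqref{en} gives a bound $o(\gamma^n)$. For fixed $\lambda$ and given $Y_0$, the joint density of $(S_1,\Lambda_1)$ on $S\times\RR$ is at most $C/|\lambda-\rho_0|$. So \eqref{en} also gives the pointwise bound. Proposition \ref{flat} transfers both bounds to $G_n$.

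(b) Combine Lemmas \ref{tilt} and \ref{decode}(a), noting that $w_n^s\leq C$.

(c) Take $M=\max_s\rho(s)$ and
\[
\zeta_2\equiv M,\qquad\zeta_1\equiv z:=M\bigl(1-\min_s\EE_s[U_1;X_1\in D]\bigr)\in(0,M).
\]
By stopping, Player 2 can only increase $Z$. Thus $\tau_2=\infty$ is a best reply to every $\tau_1$, and we drop it from the notation. For every $s\in S$,
\[
\EE_s[Z_1+zU_1I_{\{X_1\notin D\}}]\leq M\bigl(1-\EE_s[U_1;X_1\in D]\bigr)\leq z .
\]
Hence $Z_{k\wedge\tau_D}+zU_kI_{\{\tau_D>k\}}$ is a bounded supermartingale, and $\tau_1\equiv n$ maximizes $\EE Z$ in $\Gamma_n$. If $\tau_1$ does not depend on $\lambda$, then $\int_0^M(1-\JJ_n(\lambda;\tau_1))\,d\lambda=\EE Z$. Therefore
\[
\int_\RR\bigl(\JJ_n(\lambda;\tau_1)-\JJ_n(\lambda;n)\bigr)\,d\lambda\geq0 .
\]
It remains to find stopping times $\tau^\lambda$ that improve on $\tau_1\equiv n$ by $c\gamma^n$ after integration.

Fix $z'\in(z,M)$ and put $J:=[z,z']$. Choose $k$ such that any two states of $S$ are joined by a path of length $k-1$. Let $Z^{(k)}$ be the total reward from stopping after $k$ steps, and let
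\[
\Delta(s,\ell):=\PP_s(Z^{(k)}>\ell)-I_{\{z>\ell\}}.
\]
Then $|\Delta|\leq1$, and $\Delta$ vanishes for $\ell\notin[0,M)$. With positive probability the process quickly reaches a state with $\rho=M$ and stays there for a long time. So $\Delta\geq\Delta_0$ on $S\times J$ for some $\Delta_0>0$.

Take $t$ and $\widehat L$ from Lemma \ref{decode}(b), and evaluate $\widehat L$ in the game at $(O_0^n,\lambda)$. Let $\tau^\lambda=n+k$ if $\Theta_n>t$ and $\widehat L\in J$, and let $\tau^\lambda=n$ otherwise. With $w_n:=\sum_yQ_0(y)w_n^{(x_0,y)}$, Lemma \ref{tilt} gives
\begin{align*}
\int_\RR\bigl(\JJ_n(\lambda;n)-\JJ_n(\lambda;\tau^\lambda)\bigr)\,d\lambda
&=M\gamma^n\bE[w_n\Delta(S_0,L);\ \Theta_0>t,\ \widehat L\in J]\\
&\geq M\gamma^n\bE\bigl[w_n\bigl(\Delta_0I_{\{L\in J\}}-2I_{\{\widehat L\neq L\}}\bigr);\ \Theta_0>t\bigr].
\end{align*}
We have $w_n\leq C$. Since $\bP(S_{-n}=s\mid S_{-1})\to\mu(s)$, there is $c_1>0$ with $\bE[w_n\mid\Theta_0]\geq c_1$ for all large $n$. The last expression is therefore at least
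\[
\gamma^n\,\bP(\Theta_0>t)\,\bigl(c_1\Delta_0|J|-2CM\varepsilon\bigr).
\]
The constants $c_1$, $\Delta_0$ and $C$ do not depend on $\varepsilon$, so a small $\varepsilon$ gives the claim. Finally, $\inf_{\sigma_1}\JJ_n(\lambda;\sigma_1,\sigma_2^e)\leq\JJ_n(\lambda)$, which yields the lower bound for $G_n$.
\end{proof}

\section{Arbitrary play and small discount rates}
We now remove the lock-in period. The actions may depend on $\lambda$ and on the whole observed history. Assumption \ref{A2} is replaced by the following one.

\begin{assumption}\label{A3}
\begin{enumerate}
\item[(i)] $q(\theta,x',y'\mid x,y,a,b)=f(\theta)P(x',y'\mid x,y,a,b)$, where $f$ is a probability density with finite mean $\bar\theta$.
\item[(ii)] For $x,x'\in D^c$, each matrix $P(x',\cdot\mid x,\cdot,a,b)$ is either zero or strictly positive.
\item[(iii)] For $x\in D^c$, none of the functions $r(x,\cdot,a,b)$ is constant.
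\end{enumerate}
\end{assumption}

Along a fixed history, $\int|\eta_n^\circ|\,d\lambda=MU_n$. Thus $U_n$ is the natural size of what is at stake in the subgame at epoch $n$.

\begin{thm}\label{second}
Under Assumptions \ref{A1} and \ref{A3}, there is $\alpha_0>0$ such that the following holds for each $\alpha<\alpha_0$. For almost every sequence of sojourn times there are numbers $\varepsilon_n\to0$ with
\[
g(X_n,\eta_n)\leq2d(\eta_n)\leq\varepsilon_nU_n
\]
for every profit level, every prior, and every feasible sequence of actions and observable states in $D^c$.
\end{thm}

In particular, the bound holds along the saddle point play of \cite{BBPS} for as long as that play lasts.

\begin{proof}
Fix an observed history of length $n$, and write $\EE_*$ for the conditional expectation given it. Let $p_0$ be the least positive entry of $P$. The hidden path has a law proportional to $Q_0(y_0)$ times a product of matrix entries in $[p_0,1]$. It is therefore a Markov chain whose transition matrices have Dobrushin coefficient at most $1-p_0^2$.

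\emph{Step 1: a Fourier bound that involves only the sojourn times.} Given $Y_n$ and the hidden states of even index, the $Y_k$ with $k<n$ odd are independent. Each takes every value with probability at least $\kappa:=p_0^2/|Y|$. Let $\mathcal D'$ be the set of non-zero differences of values of $r$, and put
\[
\chi(t):=1-2\kappa\Bigl(1-\max_{\delta\in\mathcal D'}|\cos(\delta t/2)|\Bigr),\qquad
\Xi_k:=\frac{1-e^{-\alpha\Theta_{k+1}}}{\alpha}.
\]
Since $Z_n=\sum_{k<n}r(S_k,A_k,B_k)U_k\Xi_k$, Assumption \ref{A3}(iii) gives
\begin{equation}\label{cf}
\bigl|\EE_*[e^{-i\xi Z_n}\mid Y_n]\bigr|\leq\prod_{k<n,\ k\text{ odd}}\chi(\xi U_k\Xi_k).
\end{equation}

By the Riemann--Lebesgue lemma, $\delta t\,\Xi_0/2$ becomes uniform modulo $\pi$ as $|t|\to\infty$. A union bound over $\delta$ then shows that
\[
\limsup_{|t|\to\infty}\EE\chi(t\Xi_0)\leq1-\kappa\Bigl(1-\cos\frac{\pi}{4|\mathcal D'|}\Bigr)<e^{-c}
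\]
for some $c>0$ that does not depend on $\alpha$. For $|\xi|\geq1$, let $N(\xi):=\lfloor\log|\xi|/(2\alpha\bar\theta)\rfloor$ and
\[
\Pi(\xi):=\prod_{k\leq N(\xi),\ k\text{ odd}}\chi(\xi U_k\Xi_k)\,I_{\{U_k\geq|\xi|^{-2/3}\}}.
\]
Successive conditioning gives $\EE\Pi(\xi)\leq e^{-cN(\xi)/2}\leq C|\xi|^{-c/(4\alpha\bar\theta)}$ for large $|\xi|$.

Let $\alpha<\alpha_0:=c/(4\bar\theta)$. Then $\Pi$ is almost surely integrable. By the law of large numbers, there is almost surely an $R_0\geq1$ such that $U_{N(\xi)}\geq|\xi|^{-2/3}$ for $|\xi|\geq R_0$. Fix a sequence of sojourn times with these two properties and with $U_n\to0$. The right side of \eqref{cf} is then at most $\Pi(\xi)$ whenever $|\xi|\geq R_0$ and $n>N(\xi)$. All estimates below are uniform in the level, the prior, the actions and the observable states.

\emph{Step 2: a local limit theorem.} Let $\phi$ be continuous and integrable, with Fourier transform $\widehat\phi$ supported in $[-K,K]$. Then
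\[
U_n^{-1}\EE_*[\phi(\Lambda_n);Y_n=y]=\frac1{2\pi}\int\widehat\phi(U_n\xi)\,e^{i\xi\lambda}\,\EE_*[e^{-i\xi Z_n};Y_n=y]\,d\xi .
\]
Take $R\geq\max(R_0,K^3)$. If $R<|\xi|\leq K/U_n$, then $U_n<|\xi|^{-2/3}\leq U_{N(\xi)}$, so $n>N(\xi)$. These frequencies therefore contribute at most $\|\phi\|_1\int_{|\xi|>R}\Pi$.

For $|\xi|\leq R$ we have, uniformly as $n\to\infty$,
\[
\widehat\phi(U_n\xi)\to\int\phi,\qquad
\EE_*[e^{-i\xi Z_n};Y_n=y]-\beta_n(y)\EE_*e^{-i\xi Z_n}\to0 .
\]
The second limit holds because $|Z_n-Z_{\lfloor n/2\rfloor}|\leq MU_{\lfloor n/2\rfloor}$ and the hidden chain mixes geometrically. Put
\[
a_n:=\frac1{2\pi}\int_{|\xi|\leq R}e^{i\xi\lambda}\,\EE_*e^{-i\xi Z_n}\,d\xi .
\]
This number is real. For $n>N(R)$ it satisfies $|a_n|\leq C_2:=R_0+\int_{|\xi|\geq R_0}\Pi$, and $C_2$ does not depend on $R$. We have shown that
\begin{equation}\label{llt}
\Bigl|U_n^{-1}\EE_*[\phi(\Lambda_n);Y_n=y]-a_n\beta_n(y)\int\phi\Bigr|\leq\|\phi\|_1\int_{|\xi|>R}\Pi+o(1).
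\end{equation}

Let $\varepsilon>0$. The indicator of any bounded interval lies between two continuous integrable functions with compactly supported Fourier transforms, whose integrals differ by at most $\varepsilon$. These are Selberg's functions; see \cite{Vaa}. Apply \eqref{llt} to them for the intervals $[0,t)$, where $t$ runs through a finite grid in $[0,M]$ that contains both endpoints and has mesh at most $\varepsilon$. Use one sufficiently large $R$ for all of them. By monotonicity in $t$, for all large $n$,
\[
\bigl|U_n^{-1}\eta_n(\{y\}\times[0,t))-a_n\beta_n(y)t\bigr|\leq(2C_2+1)\varepsilon\qquad(y\in Y,\ 0\leq t\leq M).
\]
Summing over $y$ at $t=M$ shows that $|\eta_n^\circ|/U_n$ is within $|Y|(2C_2+1)\varepsilon$ of $a_nM$. Hence $d(\eta_n)\leq2|Y|(2C_2+1)\varepsilon U_n$ for all large $n$. Proposition \ref{flat} completes the proof.
\end{proof}

\end{document}
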